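# A Spare-Knot Proof of the Hybrid-Spline Representer Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of the representer theorem of Debarre, Aziznejad, and Unser. The theorem concerns least-squares problems with $M$ weak\*-continuous linear measurements and generalized total-variation regularization by two spline-admissible operators. It asserts that one of the minimizers is a sum of two splines with at most $M$ knots in total. Our proof optimizes over splines that have one knot too many. A linear dependence frees one knot, and the fact that this knot cannot be put to use anywhere certifies global optimality. Existence and sparsity are thus obtained together, from the extreme-value theorem in finite dimension. No weak\* compactness, extreme point, convex hull, or separation theorem is involved.**

***Index Terms*—Inverse problems, representer theorem, total variation, sparsity, splines.**

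## I. Introduction

Sparse regularization rests on a basic fact. For $\mathbf H\in\mathbb R^{M\times N}$, $\mathbf y\in\mathbb R^M$, and $\lambda>0$, the problem

$$\min_{\mathbf a\in\mathbb R^N}\ \big(\|\mathbf{Ha}-\mathbf y\|_2^2+\lambda\|\mathbf a\|_1\big)\tag{1}$$

has a solution with at most $M$ nonzero entries, however large $N$ may be [1]. In the continuous domain, the $\ell_1$ norm becomes the generalized total variation $\|\mathrm L\{f\}\|_{\mathcal M}$, and the nonzero entries become the knots of an $\mathrm L$-spline [2]. Debarre, Aziznejad, and Unser extended this principle to signals with two components, each regularized by its own operator [3, Theorem 1]. Their theorem is the subject of this paper.

### A. Earlier Proofs

Sparsity theorems for measures go back to Zuhovickii [4] and to Fisher and Jerome [5]. The proofs that we know of fall into three families.

- **Extreme points.** One establishes existence by weak\* compactness and then studies an extreme point of the solution set [2], [5]. The proof in [3] belongs here. It constructs a minimizer with the Banach–Alaoglu theorem, reduces the problem to interpolation, and invokes the vector-valued Fisher–Jerome theorem of [6]. Far-reaching abstract versions are based on the Dubins–Klee theorem [7], or on the Krein–Milman and Carathéodory theorems combined with duality [8]. Sums of Banach spaces are treated in [9].
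- **Discretization.** Flinth and Weiss [10] start from a minimizer, obtain sparse solutions of discretized problems, and pass to a weak\* limit.
- **Convex hulls.** One applies Carathéodory's theorem in the measurement space, as in [11], [12]. This is the most economical of the three. In a complete proof, one shows by separation or approximation that the measurements of a unit-norm measure lie in the closed convex hull of the measured atoms. One then shows that the convex hull is already closed, minimizes its gauge together with the data term, and removes the one surplus atom that Carathéodory's theorem leaves.

In each family, the proof has to convert an arbitrary measure, or its measurements, into finitely many atoms.

### B. A Proof With One Spare Knot

Our proof makes no such conversion. We minimize over a fixed number of atoms, one more than the dimension of the relevant data space. A single elimination step sets one weight to zero. The corresponding atom can then be moved anywhere at no cost, so the first-order condition on its weight holds throughout the dictionary. Integrating this condition shows that no function does better. General measures enter only through the bound $\int h\,\mathrm dw\le\sup|h|\,\|w\|_{\mathcal M}$.

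The ingredients have precedents.

- The elimination step is the one that is iterated in the usual proof of Carathéodory's theorem.
- The resulting inequality is the standard dual certificate [13], [14].
- The projection that removes the null spaces is used in [10].
- The principle that a vanishing factor certifies global optimality comes from low-rank optimization [15], [16].

The closest work is that of Haeffele and Vidal [17], who combine the last principle with linear dependence to study local minima of factorized models. They first establish that a bounded number of atoms suffices, and they assume that the associated convex problem has a minimizer. Our contribution is to reverse the order: the spare atom itself proves both facts, over the whole native space. We have not seen the representer theorem proved in this way.

### C. Outline

Section II sets up the problem and states a finite-dimensional proposition, followed by the theorem. Section III draws two further consequences from the argument. The complete proof of the theorem consists of Appendices A and B.

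## II. Continuous-Domain Inverse Problem

### A. Definitions and Notations

We work in the setting of [2], [3]. The space $\mathcal M(\mathbb R)$ of finite signed Borel measures carries the total-variation norm $\|\cdot\|_{\mathcal M}$, and $C_0(\mathbb R)$ is the space of continuous functions that vanish at infinity. The operators $\mathrm L_1$ and $\mathrm L_2$ are spline-admissible in the sense of [2, Definition 1]. We need only the following parts of that definition, for $i\in\{1,2\}$.

1) The linear operator $\mathrm L_i$ maps its native space $\mathcal M_{\mathrm L_i}(\mathbb R)$ into $\mathcal M(\mathbb R)$, with a finite-dimensional null space $\mathcal N_i$.
2) The native space contains all shifts of a Green's function $\rho_i$, and $\mathrm L_i\{\rho_i(\cdot-x)\}=\delta(\cdot-x)$.

Let $\mathcal N_0=\mathcal N_1\cap\mathcal N_2$. For $i\in\{0,1,2\}$, let $(p_{i,n})_n$ be a basis of $\mathcal N_i$ and let $(\phi_{i,n})_n$ be linear functionals such that $\phi_{i,n}(p_{i,n'})=\delta_{nn'}$. They are defined on $\mathcal M_{\mathrm L_1}(\mathbb R)$ for $i\in\{0,1\}$ and on $\mathcal M_{\mathrm L_2}(\mathbb R)$ for $i=2$. The search space is

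$$\mathcal X=\mathcal M_{\mathrm L_1,\boldsymbol\phi_0}(\mathbb R)+\mathcal M_{\mathrm L_2}(\mathbb R)=\mathcal M_{\mathrm L_1}(\mathbb R)+\mathcal M_{\mathrm L_2}(\mathbb R),$$

where $\mathcal M_{\mathrm L_1,\boldsymbol\phi_0}(\mathbb R)$ is the subspace of $\mathcal M_{\mathrm L_1}(\mathbb R)$ on which every $\phi_{0,n}$ vanishes.

Given $\alpha\in(0,1)$, we set $\alpha_1=1-\alpha$ and $\alpha_2=\alpha$. The hybrid regularizer is

$$\mathcal R(f)=\inf\big(\alpha_1\|\mathrm L_1\{f_1\}\|_{\mathcal M}+\alpha_2\|\mathrm L_2\{f_2\}\|_{\mathcal M}\big),\tag{2}$$

where the infimum runs over all decompositions $f=f_1+f_2$ with $f_1\in\mathcal M_{\mathrm L_1,\boldsymbol\phi_0}(\mathbb R)$ and $f_2\in\mathcal M_{\mathrm L_2}(\mathbb R)$. This is the functional of [3], where it is written as a minimum. We do not need to know beforehand that the infimum is attained.

The measurement operator $\boldsymbol\nu:\mathcal X\to\mathbb R^M$ is linear. The weak\* topology of $\mathcal M_{\mathrm L_i}(\mathbb R)$ is the one induced by its predual $\mathrm L_i^*\{C_0(\mathbb R)\}\oplus\operatorname{span}\{\phi_{i,n}\}_n$ [2, Theorem 6], and the weak\*-continuous functionals are the elements of this predual. The hypothesis that $\boldsymbol\nu$ is *weak\*-continuous* on $\mathcal M_{\mathrm L_i}(\mathbb R)$ therefore means that

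$$\boldsymbol\nu(f)=\int_{\mathbb R}\mathbf g_i\,\mathrm d(\mathrm L_i\{f\})+\sum_n\phi_{i,n}(f)\,\mathbf b_{i,n},\qquad f\in\mathcal M_{\mathrm L_i}(\mathbb R),\tag{3}$$

for some $\mathbf g_i\in C_0(\mathbb R)^M$ and $\mathbf b_{i,n}\in\mathbb R^M$. Apart from this description of the hypothesis, the proof takes nothing from [2] or [3].

Finally, we set

$$V=\boldsymbol\nu(\mathcal N_1+\mathcal N_2),\qquad d=M-\dim V,$$

and denote by $\mathbf P$ the orthogonal projector of $\mathbb R^M$ onto $V^\perp$.

### B. The Spare Atom

The core of the argument is a statement about vectors.

*Proposition 1:* Let $A$ be a nonempty compact subset of a Euclidean space $W$ of dimension $d$. Let $\mathbf z\in W$ and $\lambda>0$. Then there exist $K\le d$, weights $a_1,\dots,a_K>0$, and atoms $\mathbf u_1,\dots,\mathbf u_K\in A$ such that the residual $\mathbf r=\mathbf z-\sum_{k=1}^Ka_k\mathbf u_k$ satisfies

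$$2\langle\mathbf r,\mathbf u\rangle\le\lambda\ \text{ for all }\mathbf u\in A,\qquad 2\langle\mathbf r,\mathbf u_k\rangle=\lambda\ \text{ for }k=1,\dots,K.\tag{4}$$

The proof is given in Appendix A.

### C. Representer Theorem

*Theorem 1:* Let $\mathrm L_1,\mathrm L_2$ be spline-admissible, and let the linear operator $\boldsymbol\nu:\mathcal X\to\mathbb R^M$ be weak\*-continuous on both native spaces. For all $\mathbf y\in\mathbb R^M$, $\lambda>0$, and $\alpha\in(0,1)$, the functional

$$\mathcal J(f)=\|\boldsymbol\nu(f)-\mathbf y\|_2^2+\lambda\mathcal R(f)\tag{5}$$

has a minimizer over $\mathcal X$ of the form $s=s_1+s_2$, with $s_1\in\mathcal M_{\mathrm L_1,\boldsymbol\phi_0}(\mathbb R)$ and

$$s_i=\sum_{k=1}^{K_i}a_{i,k}\,\rho_i(\cdot-x_{i,k})+q_i,\qquad K_1+K_2\le d\le M,\tag{6}$$

where $a_{i,k},x_{i,k}\in\mathbb R$ and $q_i\in\mathcal N_i$. The pair $(s_1,s_2)$ attains the infimum that defines $\mathcal R(s)$, and

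$$\mathcal J(f)\ge\mathcal J(s)+\|\boldsymbol\nu(f)-\boldsymbol\nu(s)\|_2^2\qquad\text{for all }f\in\mathcal X.\tag{7}$$

The proof is given in Appendix B. We add a few remarks.

- Theorem 1 contains [3, Theorem 1], which has the bound $K_1+K_2\le M$ and also assumes that $\boldsymbol\nu$ is injective on $\mathcal N_1+\mathcal N_2$. The sharper bound $d$ and the removal of this assumption agree with the general results of [7], [8], [10]. We do not claim them as new.
- By (7), all minimizers have the same measurements. In [3], this is a lemma on the way to the theorem.
- The proof applies to any finite number of operators with positive weights, if the infimum in (2) is taken over all decompositions in the native spaces and $V$ is the image of the sum of the null spaces.
- Like [3, Theorem 1], the statement provides one sparse minimizer. It does not describe all extreme points of the solution set, as the methods of [2], [7] do.

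## III. Applications

### A. Other Data Terms

Although the proof relies on the quadratic loss, the interpolation form of the result follows by letting $\lambda$ tend to zero.

*Corollary 1:* Under the assumptions of Theorem 1, for every $f\in\mathcal X$ there is a hybrid spline $s$ of the form (6) such that $\boldsymbol\nu(s)=\boldsymbol\nu(f)$ and $\mathcal R(s)\le\mathcal R(f)$.

The proof is given in Appendix C. Consequently, for an arbitrary function $E:\mathbb R^M\to\mathbb R\cup\{+\infty\}$, if $E(\boldsymbol\nu(f))+\lambda\mathcal R(f)$ has a minimizer, then it has one of the form (6).

### B. Curve Fitting

The curve-fitting experiment of [3] uses point samples with $\mathrm L_1=\mathrm D$ and $\mathrm L_2=\mathrm D^2$. Point samples do not satisfy (3) for the operator $\mathrm D$, because a difference of two samples integrates a discontinuous indicator function against $\mathrm D\{f\}$ (see also [2, Section 4.1]). Our argument needs compactness of the set of measured atoms rather than continuity, so it covers this case too.

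*Corollary 2:* Let $\mathrm L_i=\mathrm D^{n_i}$ with integers $n_i\ge1$, and identify each element of $\mathcal X$ with its right-continuous representative. Let $\boldsymbol\nu(f)=(f(t_1),\dots,f(t_M))$ with $t_1,\dots,t_M\in\mathbb R$. Then the conclusions of Theorem 1 and Corollary 1 hold.

The proof is given in Appendix D. For a single operator, spline solutions of this problem are classical [18].

## IV. Conclusion

We have proved the hybrid-spline representer theorem of [3] from three elementary facts. A continuous function on a compact set attains its minimum, $d+1$ vectors in dimension $d$ are dependent, and a derivative in a feasible direction is nonnegative at a minimum. The proof produces the sparse minimizer and its optimality certificate at the same time.

## Appendix

### A. Proof of Proposition 1

*Proof:* For $a_0,\dots,a_d\ge0$ and $\mathbf u_0,\dots,\mathbf u_d\in A$, set

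$$F=\|\mathbf r\|_2^2+\lambda\sum_{k=0}^da_k,\qquad\mathbf r=\mathbf z-\sum_{k=0}^da_k\mathbf u_k.$$

The function $F$ is continuous, $A$ is compact, and $F\to\infty$ as $\sum_ka_k\to\infty$. Hence $F$ has a minimizer, which we fix.

*1) One Weight Can Be Set to Zero:* The $d+1$ atoms satisfy a nontrivial relation $\sum_kc_k\mathbf u_k=\mathbf 0$. Changing its sign if necessary, we have $\sum_kc_k\ge0$, so that some $c_k$ is positive. Replace each $a_k$ by $a_k-tc_k$, where $t=\min\{a_k/c_k:c_k>0\}\ge0$. The weights remain nonnegative, one of them vanishes, $\mathbf r$ is unchanged, and $\sum_ka_k$ does not increase. After relabeling, we thus have a minimizer with $a_0=0$.

*2) The Spare Atom Tests the Dictionary:* At any minimizer, the derivative

$$\frac{\partial F}{\partial a_k}=\lambda-2\langle\mathbf r,\mathbf u_k\rangle$$

is nonnegative, and it vanishes if $a_k>0$. Since $a_0=0$, replacing $\mathbf u_0$ by an arbitrary $\mathbf u\in A$ gives another minimizer with the same residual. Therefore $\lambda-2\langle\mathbf r,\mathbf u\rangle\ge0$. Discarding the zero weights leaves at most $d$ atoms and gives (4). ∎

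### B. Proof of Theorem 1

*Proof:* We define the dictionary, turn its atoms into a spline, and check optimality.

*1) The Dictionary:* Taking $f=p_{i,n}$ in (3) gives $\mathbf b_{i,n}=\boldsymbol\nu(p_{i,n})\in V$. With $\boldsymbol\psi_i=\mathbf{Pg}_i/\alpha_i$, it follows that

$$\mathbf P\boldsymbol\nu(f)=\alpha_i\int_{\mathbb R}\boldsymbol\psi_i\,\mathrm d(\mathrm L_i\{f\}),\qquad f\in\mathcal M_{\mathrm L_i}(\mathbb R).\tag{8}$$

The set

$$A=\{\mathbf 0\}\cup\{\pm\boldsymbol\psi_i(x):x\in\mathbb R,\ i\in\{1,2\}\}\subset V^\perp\tag{9}$$

is compact, because each $\boldsymbol\psi_i$ is continuous and tends to $\mathbf 0$ at infinity.

*2) From Atoms to a Spline:* Consider any weights $a_k\ge0$ and nonzero atoms $\mathbf u_k=\sigma_k\boldsymbol\psi_{i_k}(x_k)$, with $\sigma_k=\pm1$ and $1\le k\le K$. Put $\mathbf r=\mathbf{Py}-\sum_ka_k\mathbf u_k$ and

$$s_i=\sum_{k:\,i_k=i}\frac{\sigma_ka_k}{\alpha_i}\,\rho_i(\cdot-x_k)+q_i,\qquad s=s_1+s_2,$$

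where $q_i\in\mathcal N_i$. By (8), $\mathbf P\boldsymbol\nu(s)=\sum_ka_k\mathbf u_k$ for every choice of the $q_i$. Since $\boldsymbol\nu(q_1+q_2)$ ranges over $V$, we can choose the $q_i$ so that $\mathbf y-\boldsymbol\nu(s)$ has no component in $V$. Transferring $\sum_n\phi_{0,n}(s_1)p_{0,n}\in\mathcal N_0$ from $q_1$ to $q_2$ then leaves $s$ unchanged and ensures that $s_1\in\mathcal M_{\mathrm L_1,\boldsymbol\phi_0}(\mathbb R)$. Thus

$$\mathbf y-\boldsymbol\nu(s)=\mathbf r,\qquad\mathcal R(s)\le\sum_{i=1}^2\alpha_i\|\mathrm L_i\{s_i\}\|_{\mathcal M}\le\sum_ka_k.\tag{10}$$

*3) Optimality:* Take the weights and atoms given by Proposition 1 for $W=V^\perp$ and $\mathbf z=\mathbf{Py}$. The atoms are nonzero because $2\langle\mathbf r,\mathbf u_k\rangle=\lambda>0$. Step 2 therefore yields a spline $s$ of the form (6).

By (4) and (9), $|2\langle\mathbf r,\boldsymbol\psi_i(x)\rangle|\le\lambda$ for all $i$ and $x$. Since $\mathbf r\in V^\perp$, (8) shows that every decomposition $f=f_1+f_2$ in (2) satisfies

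$$2\langle\mathbf r,\boldsymbol\nu(f)\rangle=\sum_{i=1}^2\alpha_i\int_{\mathbb R}2\langle\mathbf r,\boldsymbol\psi_i\rangle\,\mathrm d(\mathrm L_i\{f_i\})\le\lambda\sum_{i=1}^2\alpha_i\|\mathrm L_i\{f_i\}\|_{\mathcal M}.$$

Taking the infimum, we get

$$2\langle\mathbf r,\boldsymbol\nu(f)\rangle\le\lambda\mathcal R(f)\qquad\text{for all }f\in\mathcal X.\tag{11}$$

For $f=s$, the left-hand side equals $\sum_k2a_k\langle\mathbf r,\mathbf u_k\rangle=\lambda\sum_ka_k$. Hence the inequalities in (10) are equalities, $(s_1,s_2)$ attains $\mathcal R(s)$, and $2\langle\mathbf r,\boldsymbol\nu(s)\rangle=\lambda\mathcal R(s)$. Expanding the square of $\mathbf y-\boldsymbol\nu(f)=\mathbf r-\boldsymbol\nu(f-s)$ now gives

$$\mathcal J(f)=\mathcal J(s)+\|\boldsymbol\nu(f-s)\|_2^2+\big(\lambda\mathcal R(f)-2\langle\mathbf r,\boldsymbol\nu(f)\rangle\big).$$

The last term is nonnegative by (11). This proves (7), and $s$ is a minimizer. ∎

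### C. Proof of Corollary 1

*Proof:* Apply Appendix B with $\mathbf y=\boldsymbol\nu(f)$ and $\lambda=1/j$, for $j=1,2,\dots$ The set $A$ does not depend on $j$. After padding with zero terms, we obtain $d$ weights $a_k^{(j)}\ge0$ and atoms $\mathbf u_k^{(j)}\in A$ for which the inequality $\mathcal J(s)\le\mathcal J(f)$ reads

$$\Big\|\mathbf{Py}-\sum_{k=1}^da_k^{(j)}\mathbf u_k^{(j)}\Big\|_2^2+\frac1j\sum_{k=1}^da_k^{(j)}\le\frac1j\,\mathcal R(f).$$

The weights are bounded and $A$ is compact, so both converge along a subsequence. Their limits satisfy $\sum_ka_k\mathbf u_k=\mathbf{Py}$ and $\sum_ka_k\le\mathcal R(f)$. Discard the zero atoms and apply Step 2 of Appendix B. Then (10) holds with $\mathbf r=\mathbf 0$, which is the claim. ∎

### D. Proof of Corollary 2

*Proof:* Steps 2 and 3 of Appendix B, as well as Appendix C, use only that (8) holds with Borel functions $\boldsymbol\psi_i$ for which the set (9) is compact. We verify this property.

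Fix $i$ and write $n=n_i$. The space $\mathcal N_i$ consists of the polynomials of degree less than $n$. The Green's function is $\rho_i(t)=t^{n-1}/(n-1)!$ for $t\ge0$ and $\rho_i(t)=0$ for $t<0$. Put $\mathbf g(x)=(\rho_i(t_m-x))_{m=1}^M$ and choose $\tau<\min_mt_m$.

Let $f\in\mathcal M_{\mathrm L_i}(\mathbb R)$ and $w=\mathrm D^n\{f\}$. The functions $f$ and $t\mapsto\int_{(\tau,\infty)}\rho_i(t-x)\,\mathrm dw(x)$ are right-continuous and have the same $n$th distributional derivative on $(\tau,\infty)$. On that interval, they therefore differ by a polynomial of degree less than $n$, so that

$$\mathbf P\boldsymbol\nu(f)=\int_{(\tau,\infty)}\mathbf{Pg}\,\mathrm dw.$$

For $x\le\min_mt_m$, the vector $\mathbf g(x)$ lists the samples of the polynomial $(\cdot-x)^{n-1}/(n-1)!$, and hence $\mathbf{Pg}(x)=\mathbf 0$. The integral may thus be extended to $\mathbb R$, which gives (8) with $\boldsymbol\psi_i=\mathbf{Pg}/\alpha_i$. This function also vanishes for $x>\max_mt_m$. It is continuous if $n\ge2$ and is a step function with finitely many values if $n=1$. In both cases its range is compact, and so is $A$. ∎
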